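\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hf}{\widehat f}

\begin{document}
\title[Exact minimax regret in on-line tracking]
{Exact minimax regret in on-line tracking of a smooth function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact asymptotics of the minimax regret in on-line tracking with
square loss, equidistant design and arbitrary bounded observations, against
functions whose derivative of order $k+1$ is bounded in $L_p$.
For $k=0$ the constant is evaluated for every $p$. It equals $2^{2/3}$ for
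Lipschitz functions and $3x_0^{2/3}$, where $x_0\tanh x_0=1$, for functions of
bounded variation. An explicit tracker attains the latter constant without
knowing the variation. For every $k$, a slightly shrunk Kalman predictor is
asymptotically minimax for $p=2$, and on the Stone--Ibragimov--Khasminskii class
($p=\infty$) its regret is asymptotically at most $1.22$ times the minimax one.
\end{abstract}
\maketitle

\section{Introduction}

Observations $X_1,\dots,X_n$ of a smooth function $f$ arrive at the times
$t_i=i/n$. A \emph{tracker} produces estimates
$\hf_i=\hf_i(X_1,\dots,X_{i-1})$ of $f(t_i)$. For an integer $k\ge0$,
$\beta=k+1$ and $1\le p\le\infty$, we take $f$ from the class
$$
\Sigma_p(\beta,L)=\big\{f:\ f^{(k)}\text{ is absolutely continuous},\
\|f^{(\beta)}\|_{L_p[0,1]}\le L\big\}.
$$
The case $p=\infty$ is the Stone--Ibragimov--Khasminskii class. On this class,
with independent noise, Khasminskii and Liptser \cite{KhL} showed that a
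recursion of Kalman type has the optimal rate of convergence. Goldentayer and
Liptser \cite{GL} then took up the constant in front of the rate. They proposed
to treat $f^{(\beta)}$ as a white noise of intensity $\gamma$ and to minimize a
cost function over this single parameter.

Their work leaves two questions. What is the best constant among \emph{all}
trackers? And how much is lost by using a fictitious stochastic model for a
deterministic function? For integrated square loss, sharp constants are
classically available for ellipsoids, that is, for $p=2$ (Pinsker \cite{Pi}).
Under Gaussian white noise the on-line minimax risk is a channel capacity (No and
Weissman \cite{NW}), and we know of no formula for this capacity even for
Lipschitz functions.

We study both questions with the stochastic model removed from the noise as well.
The observations are arbitrary numbers in $[-\sigma,\sigma]$, and the quantity of
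interest is the minimax regret
\begin{equation}\label{regret}
R_n(\F)=\inf_{\hf}\ \sup_{X\in[-\sigma,\sigma]^n}\ \sup_{f\in\F}\
\sum_{i=1}^n\Big[(X_i-\hf_i)^2-(X_i-f(t_i))^2\Big].
\end{equation}

\begin{remark}
If $|X_i|\le\sigma$ and the errors $X_i-f(t_i)$ are martingale differences, the
expectation of the sum in \eqref{regret} is $\sum_iE(\hf_i-f(t_i))^2$. So our
upper bounds also bound the cumulative risk, boundary layer included
(compare Vovk \cite{V2}). Our lower bounds concern the regret only.
\end{remark}

Up to logarithmic factors, the order of \eqref{regret} for H\"older classes is
known; see Rakhlin and Sridharan \cite{RS} and Gaillard and Gerchinovitz
\cite{GG}. The case $k=0$, $p=1$ is the \emph{dynamic regret} with path length
$L$ of on-line learning. Its order is $n^{1/3}L^{2/3}$ up to logarithmic factors
(Baby and Wang \cite{BW}; see \cite{ZZS}, \cite{Li} for later developments).
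Koolen, Malek, Bartlett and Abbasi-Yadkori \cite{KMBA} solved exactly a game in
which the constraint on $f$ is replaced by a quadratic penalty. As far as we
know, no sharp constant in \eqref{regret} has been found for $p\ne2$.

Our starting point is a result of Mourtada \cite{Mo}. He showed that the minimax
regret of Gaussian probability assignment under \emph{logarithmic} loss is the
logarithm of the Wills functional of the class. For a convex class this
functional is a weighted sum of intrinsic volumes. These volumes are known for
monotone functions (Gao and Vitale \cite{GV}) and for the Lipschitz ball
(Kabluchko and Zaporozhets \cite{KZ}).

We prove that the same functional governs the square loss game \eqref{regret},
with no loss in the constant, for all $k$ and $p$. For $k=0$ we compute its growth
rate for every $p$ by means of a potential $\int e^{g}\chi(g')\,dx$, where $g$ is
the value function of the off-line fitting problem. For $p=1$ this potential also
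gives a simple optimal tracker. Finally, for every $k$ we show that the
one-parameter model of \cite{GL} yields the minimax constant when $p=2$, and has
efficiency at least $0.82$ when $p=\infty$.

\section{The minimax constant}

\subsection{Preliminaries}

Throughout, $N=2\beta+1$, $B$ is a Brownian motion and $Z$ is a standard normal
variable. For $K\subset L_2[0,T]$, the Wills functional is
$$
W(K)=E\exp\sup_{\varphi\in K}\ell(\varphi),\qquad
\ell(\varphi)=\int_0^T\varphi\,dB-\frac12\int_0^T\varphi^2dt .
$$
Suprema of random variables are essential suprema. Put
$$
\K_T=\big\{\varphi:\ \varphi(0)=\dots=\varphi^{(k)}(0)=0,\
\|\varphi^{(\beta)}\|_{L_p[0,T]}\le T^{1/p}\big\}.
$$

\begin{theorem}\label{T1}
For every $k\ge0$ and $1\le p\le\infty$, the limit
$$
\kappa_{k,p}=\lim_{T\to\infty}\frac2T\log W(\K_T)
$$
exists and is positive and finite. For fixed $L,\sigma>0$, as $n\to\infty$,
$$
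R_n\big(\Sigma_p(\beta,L)\big)=\big(\kappa_{k,p}+o(1)\big)\,
\sigma^2\Big(\frac{nL^2}{\sigma^2}\Big)^{1/N}.
$$
\end{theorem}

Dividing the observations and $L$ by $\sigma$, we assume from now on that
$\sigma=1$.

\subsection{Explicit formulae}

Let $x_0=1.1996\ldots$ be the positive root of $x\tanh x=1$. For $1<p<\infty$ put
$\Phi(s)=s^{p/(p-1)}/p$. For $\lambda>0$ let $r=r_\lambda$ solve
\begin{equation}\label{ode}
\frac12r''-\frac{r'}{s}=(\lambda+\Phi(s))\,r\quad(s>0),\qquad r(0)=1,\quad
r(\infty)=0 .
\end{equation}

\begin{theorem}\label{T2}
We have
$$
\kappa_{0,\infty}=2^{2/3},\qquad \kappa_{0,1}=3x_0^{2/3},\qquad
\kappa_{0,p}=3\Big(\frac{2p\lambda_p}{3p-2}\Big)^{1-\frac{2}{3p}}
\quad(1<p<\infty),
$$
where $\lambda_p$ is the unique positive root of
\begin{equation}\label{root}
\int_0^\infty\frac{\Phi(s)r_\lambda(s)}{s^2}\,ds
=\lambda\int_0^\infty\frac{1-r_\lambda(s)}{s^2}\,ds .
\end{equation}
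\end{theorem}

We turn to arbitrary $k$. Let $\nabla$ be the forward difference. With Gaussian
variables, the model of \cite{GL} reads
\begin{equation}\label{model}
X_i=z_i+\xi_i,\qquad \nabla^\beta z_i=\gamma_n\eta_i,\qquad
\gamma_n=\gamma\,n^{-2\beta^2/N}.
\end{equation}
We take the $\xi_i$, the $\eta_i$ and the initial values $n^j\nabla^jz_1$,
$0\le j\le k$, independent and standard normal. Let $\widehat z_i$ and $s_i$ be
the conditional mean and variance of $z_i$ given $X_1,\dots,X_{i-1}$. They are
computed by a Kalman filter of dimension $k+1$ with time-varying gain. We call
$\hf_i=\widehat z_i/(1+s_i)$ the \emph{Kalman tracker}. Put
$$
c_\beta=2\beta\sin\frac{\pi}{2\beta},\qquad
\Gamma(s,s')=\int_0^{s\wedge s'}\frac{(s-t)^k(s'-t)^k}{(k!)^2}\,dt,
$$
$$
I_m=\int_{0<s_1<\dots<s_m}e^{-s_m}
\sqrt{\det\big(\Gamma(s_i,s_j)\big)}\,ds_1\cdots ds_m .
$$

\begin{theorem}\label{T3}
For every $k\ge0$,
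$$
\kappa_{k,2}=Nc_\beta^{-2\beta/N},
$$
and the Kalman tracker with $\gamma=(c_\beta L^2)^{\beta/N}$ attains this constant
on $\Sigma_2(\beta,L)$. Further,
\begin{equation}\label{holder}
\kappa_{k,\infty}=2\Big(\sqrt{2/\pi}\ \varlimsup_{m\to\infty}I_m^{1/m}\Big)^{2/N}
\ \ge\ \frac{(4/\pi)^{1/N}}{\sin(\pi/N)} .
\end{equation}
The ratio $\kappa_{k,\infty}/\kappa_{k,2}$ is at least $0.82$ for all $k$ and
tends to $1$ as $k\to\infty$.
\end{theorem}

Since $\Sigma_\infty(\beta,L)\subset\Sigma_2(\beta,L)$, this ratio is a lower bound
for the asymptotic efficiency of the Kalman tracker on $\Sigma_\infty(\beta,L)$.
The first values are as follows.
$$
\mbox{
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & 0 & 1 & 2 & 3 & 4\\ \hline
$\kappa_{k,2}$ & 1.890 & 2.176 & 2.730 & 3.329 & 3.944\\
$\kappa_{k,\infty}$ & 1.587 & $\ge1.785$ & $\ge2.385$ & $\ge3.003$ & $\ge3.628$\\
\hline
\end{tabular}}
\eqno(\rm{Table}\ 1)
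$$

\subsection{Example 1: Lipschitz functions}

For $|f'|\le L$, Theorems \ref{T1} and \ref{T2} give
$$
R_n\sim(2L)^{2/3}n^{1/3}.
$$
For the larger class $\int(f')^2\le L^2$, the factor $2^{2/3}$ becomes
$3\cdot2^{-2/3}$. Theorems \ref{T2} and \ref{T3} agree here: for $p=2$, equations
\eqref{ode} and \eqref{root} are solved by $\lambda=1/2$, $r(s)=e^{-s^2/2}$.

\subsection{Example 2: bounded variation}\label{ex2}

For $f\in\R^n$ write $V(f)=\sum_{i<n}|f_{i+1}-f_i|$. For $\mu>0$ let
$$
Q_\mu g(x)=\sup_z\big[g(z)-\mu|x-z|\big].
$$
Fix $a>0$ and start from $g_1(x)=-x^2/2$. The tracker is
\begin{equation}\label{alg}
\begin{aligned}
D_i(y)&=\int_\R e^{g_i(x)-(y-x)^2/2}\cosh\big(a(g_i'(x)+y-x)\big)\,dx,\\
\hf_i&=\frac12\log\frac{D_i(1)}{D_i(-1)},\\
g_{i+1}&=Q_{x_0/a}\Big(g_i-\frac12(X_i-\cdot)^2\Big).
\end{aligned}
\end{equation}
The last line is the dynamic program for the fused lasso \cite{Jo}. The function
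$g_i$ is piecewise quadratic and gains at most two knots per step. So $D_i(\pm1)$
is a sum of $O(i)$ Gaussian integrals over intervals.

\begin{theorem}\label{T4}
For all $n$, $X\in[-1,1]^n$ and $f\in\R^n$, tracker \eqref{alg} satisfies
\begin{equation}\label{fixeda}
\sum_{i=1}^n\big[(X_i-\hf_i)^2-(X_i-f_i)^2\big]\le
(n+1)a^2+\frac{2x_0V(f)}{a}+2\log\frac1a+1 .
\end{equation}
For an explicit aggregate of $\lceil2\sqrt{n+1}\,\rceil$ such trackers, which
depends on $n$ only, the left side is at most
\begin{equation}\label{adapt}
3x_0^{2/3}(n+1)^{1/3}V(f)^{2/3}+2\log(n+1)+7 .
\end{equation}
If $L_n/n\to0$ and $nL_n^2/\log^3n\to\infty$, then
$$
R_n\big(\{f:V(f)\le L_n\}\big)\sim3x_0^{2/3}n^{1/3}L_n^{2/3}.
$$
\end{theorem}

\section{Regret analysis}

This section proves Theorem \ref{T1} and restates it in a form suited to
computation.

\subsection{The Wills functional}

The definition of $W$ makes sense in any separable Hilbert space, with the
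isonormal process in place of $\int\varphi\,dB$. The value $W(K)$ is the supremum
of $W$ over finite subsets of $K$. For $K\subset\R^d$, completing the square gives
\begin{equation}\label{dist}
W(K)=(2\pi)^{-d/2}\int_{\R^d}e^{-\dist^2(y,K)/2}\,dy .
\end{equation}
We use the following known properties (see \cite{Vi}, \cite{AHY}, \cite{Mo}).

\smallskip
(W1) $W$ is monotone, subadditive on unions, continuous along increasing unions,
multiplicative on orthogonal sums, and unchanged by closure and by linear
isometries. An orthogonal projection does not increase $W$. Indeed, choose
$\varphi$ from a finite set so as to maximize $\ell$ of its projection; the
remaining factor of $e^{\ell(\varphi)}$ has conditional mean one.

\smallskip
(W2) $W\big(\frac12(K-K)\big)\ge W(K)$. This follows from \eqref{dist} and the
Pr\'ekopa--Leindler inequality, because
$$
\dist^2\Big(\frac{y-z}2,\frac{K-K}2\Big)\le\frac12\dist^2(y,K)+\frac12\dist^2(z,K).
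$$

(W3) If $K$ is convex and $\pi_v$ is the projection onto $v^\perp$, then
$$
W(K+[-v,v])=W(K)+\sqrt{2/\pi}\,\|v\|\,W(\pi_vK)\le(1+\|v\|)W(K).
$$
It is enough to check this for polytopes. On each line parallel to $v$ the
integrand of \eqref{dist} is unimodal, and adding the segment inserts a plateau of
length $2\|v\|$ at its maximum.

\smallskip
(W4) $\log W(K)\le E\sup_{\varphi\in K}\int\varphi\,dB$; see \cite{Vi}.

\smallskip
Let $v(t)$, $0\le t\le T$, be a continuous curve in a Hilbert space. Let $\vol$
denote the volume of the parallelepiped spanned by given vectors. Then
\begin{equation}\label{zonoid}
W\Big(\Big\{\int_0^Tuv\,dt:\ |u|\le1\Big\}\Big)=\sum_{m\ge0}\Big(\frac2\pi\Big)^{m/2}
\!\!\!\int\limits_{0<s_1<\dots<s_m<T}\!\!\!\vol\big(v(s_1),\dots,v(s_m)\big)\,ds .
\end{equation}
Indeed, induction in (W3) shows that $W$ of a finite sum of segments $[-v_i,v_i]$
equals $\sum_S(2/\pi)^{|S|/2}\vol(v_i,\ i\in S)$. Apply this to dyadic step
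functions $u$ and refine the partition. The $m$-th term is dominated by
$(T\max\|v\|)^m/m!$, so we may pass to the limit.

\subsection{Existence of the constant}

Put $w(T)=\log W(\K_T)$. For $\rho>0$ and $\theta=\rho^{2/N}$, the isometry
$\varphi\mapsto\theta^{-1/2}\varphi(\cdot/\theta)$ maps $\rho\K_T$ onto
$\K_{\theta T}$. Hence
\begin{equation}\label{scale}
\log W(\rho\K_T)=w(\rho^{2/N}T).
\end{equation}
In particular, $w$ is nondecreasing.

By Birman and Solomyak \cite{BS}, the $\varepsilon$-entropy of $\K_1$ in $L_2$ is
at most $C\varepsilon^{-1/\beta}$. So that of $\K_T$ is at most
$CT(\sqrt T/\varepsilon)^{1/\beta}$. Split $\K_T$ into at most $e^{CT}$ pieces of
radius $\sqrt T$. By (W4) and Dudley's entropy bound, each piece has
$\log W\le C'T$. Thus $w(T)=O(T)$.

Let $\K^\circ_T$ consist of the $\varphi\in\K_T$ whose terminal vector
$(\varphi(T),\dots,\varphi^{(k)}(T))$ is zero, and put
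$w^\circ(T)=\log W(\K^\circ_T)$. This function is positive by (W3). It is
superadditive, since such functions can be concatenated. Therefore
$$
\kappa:=\lim_{T\to\infty}2w^\circ(T)/T=\sup_T2w^\circ(T)/T\in(0,\infty).
$$

For $T\ge1$ the terminal vectors of $\K_T$ lie in $[-T^\beta,T^\beta]^\beta$. Cover
this cube by $O(T^{\beta^2})$ cubes of side $2$. Let $A$ be the part of $\K_T$ with
terminal vector in one of them. Then $\frac12(A-A)$ lies in $\K_T$ and has
terminal vectors in $[-1,1]^\beta$. By Hermite interpolation, such a vector can be
brought to zero in a fixed time $T_0=T_0(k)$ with $|\varphi^{(\beta)}|\le1$. So
$\frac12(A-A)$ is contained in the restriction of $\K^\circ_{T+T_0}$ to $[0,T]$.
By (W1) and (W2),
$$
w^\circ(T)\le w(T)\le w^\circ(T+T_0)+O(\log(2T)).
$$
Thus $\kappa_{k,p}$ exists and equals $\kappa$.

\subsection{Lower bound}\label{lower}

Let $T=(nL^2)^{1/N}$, $\delta=T/n$ and
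$$
G(X)=\sup_{f\in\Sigma_p(\beta,L)}\sum_{i=1}^n\Big(f(t_i)X_i-\frac12f(t_i)^2\Big).
$$
The regret of a tracker on the data $X$ is
$2G(X)-2\sum_i(\hf_iX_i-\hf_i^2/2)$.

Let the $X_i$ be independent random signs. Since $\cosh u\le e^{u^2/2}$, every
tracker has $E\exp\sum_i(\hf_iX_i-\hf_i^2/2)\le1$. Hence
$R_n\ge2\log Ee^{G(X)}$.

Fix $S>0$ and a finite set $K_0\subset\K_S^\circ$, and extend its elements by
zero. Divide the sample into blocks of length $l=\lceil S/\delta\rceil$. Choose
one element of $K_0$ for each complete block and concatenate them into a function
$\varphi$ on $[0,T]$. Then $f(t)=\sqrt\delta\,\varphi(Tt)$ belongs to
$\Sigma_p(\beta,L)$. By independence of the blocks,
$$
R_n\ge2\Big\lfloor\frac nl\Big\rfloor\log E\max_{\varphi\in K_0}
\exp\sum_{i=1}^l\Big(\sqrt\delta\,\varphi(i\delta)X_i-\frac\delta2\varphi(i\delta)^2\Big).
$$
By the central limit theorem and Fatou's lemma, the lower limit of the expectation
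is at least $W(K_0)$. Also $\lfloor n/l\rfloor\sim T/S$. Taking the supremum over
$K_0$ and $S$, we get
\begin{equation}\label{low}
\varliminf_{n\to\infty}R_n/T\ge\kappa .
\end{equation}
We used only $T\to\infty$ and $T/n\to0$, so here $L$ may depend on $n$.

\subsection{Gaussian approximation and upper bound}\label{upper}

In the least favourable data, the noise is an arbitrary martingale and the drift
reacts to it. We first dominate a block of the noise by a Gaussian variable. Then
we delay the drift by one block, so that this domination can be applied.

\begin{lemma}\label{order}
For every $\tau>1$ there is an integer $m$ with the following property. If
$X_1,\dots,X_m$ take values $\pm1$ and $u_i=E(X_i\mid X_1,\dots,X_{i-1})$, then for
every convex Lipschitz function $\phi$
$$
E\phi\Big(\sum_{i=1}^m(X_i-u_i)\Big)\le E\phi(\tau\sqrt m\,Z).
$$
\end{lemma}

\begin{proof}
Put $Y_j=m^{-1/2}\sum_{i\le j}(X_i-u_i)$. A convex function is an affine function
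plus a positive mixture of the functions $(\pm x-b)_+$, $b\ge0$. By symmetry it is
enough to prove $E\phi(Y_m)\le E\phi(\tau Z)$ for $\phi(x)=(x-b)_+$, $b\ge 0$.

The Azuma--Hoeffding inequality gives $P(Y_m>x)\le e^{-x^2/2}$. This is at most
$P(\tau Z>x)$ for $x\ge b_0(\tau)$, which settles the case $b\ge b_0$.

For $b\le b_0$, fix $\eta>0$ with $1+\eta<\tau^2$ and put
$\phi_j(x)=E\phi(x+\sqrt{\eta+1-j/m}\,Z)$. These functions are convex, their third
derivatives are bounded by a constant depending on $\eta$ only, and
$\phi_m\ge\phi$. The increments of $Y_j$ are centered, are bounded by $2/\sqrt m$,
and have conditional variances at most $1/m$. Taylor's formula therefore gives
$E\phi_j(Y_j)\le E\phi_{j-1}(Y_{j-1})+C_\eta m^{-3/2}$. Hence
$$
E\phi(Y_m)\le E\phi(\sqrt{1+\eta}\,Z)+C_\eta m^{-1/2}.
$$
For large $m$ the right side is less than $E\phi(\tau Z)$, uniformly in
$b\in[0,b_0]$.
\end{proof}

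Since $0\in\Sigma_p(\beta,L)$, only functions with $n^{-1}\sum f(t_i)^2\le4$ matter
for $G$ on $[-1,1]^n$. Such a function differs by at most $L$ from its Taylor
polynomial of degree $k$ at zero. So for large $n$ the coefficients of this
polynomial are bounded independently of $n$. We may therefore replace the class,
in the definition of $G$, by
$$
\F=\big\{f\in\Sigma_p(\beta,L):\ |f^{(j)}(0)|\le C_0,\ 0\le j\le k\big\}.
$$
The functions of $\F$ are uniformly bounded and have uniformly bounded variation.

Next we pass to the dual form of the game, as in \cite{RS}. Put $G_n=G$ and
\begin{equation}\label{back}
G_{i-1}(x)=\max_{|u|\le1}\Big[\frac{1+u}2G_i(x,1)+\frac{1-u}2G_i(x,-1)-\frac{u^2}2\Big],
\qquad x\in\R^{i-1}.
\end{equation}
All $G_i$ are convex. The maximizer $u_i$ is the point of $[-1,1]$ nearest to
$d=\frac12(G_i(x,1)-G_i(x,-1))$, so $(d-u_i)(y-u_i)\le0$ for $|y|\le1$. Together
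with convexity in $y$, this gives
$$
G_i(x,y)-\big(u_iy-u_i^2/2\big)\le G_{i-1}(x),\qquad|y|\le1 .
$$
Thus the tracker $\hf_i=u_i$ has regret at most $2G_0$. Let $X$ now be the random
sequence of signs with conditional means $u_i$. By \eqref{back},
\begin{equation}\label{dual}
\frac12R_n\le G_0=E\Big[G(X)-\frac12\sum_{i=1}^nu_i^2\Big].
\end{equation}

Fix $\tau>1$ and take $m$ from Lemma \ref{order}. Form $M=\lfloor n/m\rfloor$
consecutive blocks of length $m$. Let $U_b$ and $\Xi_b$ be the sums of $u_i$ and of
$X_i-u_i$ over block $b$, and put $U_0=0$. Let $\bar f_b$ be the mean of $f$ over
$((b-1)m/n,bm/n]$, and define
$$
H_M(y_1,\dots,y_M)=\sup_{f\in\F}\sum_{b=1}^M\Big(\bar f_by_b-\frac m2\bar f_b^{\,2}\Big).
$$
The bounds on $\F$ give $G(X)\le H_M\big((U_b+\Xi_b)_b\big)+Cm$. Since $|U_b|\le m$,
summation by parts gives $\sum_b\bar f_b(U_b-U_{b-1})\le Cm$ for $f\in\F$. Finally,
$\sum u_i^2\ge\sum U_b^2/m$. Hence \eqref{dual} yields
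\begin{equation}\label{delay}
\frac12R_n\le E\Big[H_M\big((U_{b-1}+\Xi_b)_b\big)-\sum_{b=1}^M\frac{U_{b-1}^2}{2m}\Big]+2Cm .
\end{equation}
Define backwards
$$
H_{b-1}(y)=\tau^2\log E\exp\big(\tau^{-2}H_b(y,\tau\sqrt m\,Z)\big),\qquad y\in\R^{b-1}.
$$
These functions are Lipschitz, and they are convex by H\"older's inequality.
Condition on the first $b-1$ blocks. This fixes $U_{b-1}$ and
$y=(U_{j-1}+\Xi_j)_{j<b}$, and
$$
EH_b(y,U_{b-1}+\Xi_b)\le EH_b(y,U_{b-1}+\tau\sqrt m\,Z)\le H_{b-1}(y)+\frac{U_{b-1}^2}{2m}.
$$
The first inequality is Lemma \ref{order}. The second is the Gibbs variational
inequality, since the shifted normal law has relative entropy
$U_{b-1}^2/(2\tau^2m)$. Iterating in \eqref{delay}, we obtain
$R_n\le2H_0+4Cm$.

Now $\exp(H_0/\tau^2)$ is the Wills functional of the projection of
$\sqrt n\,\F/\tau\subset L_2[0,1]$ onto the span of the indicators of the blocks.
The set $\sqrt n\,\F/\tau$ is contained in the sum of $\sqrt nL\K_1$ and $\beta$
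segments of length $O(\sqrt n)$. By (W1), (W3) and \eqref{scale},
$$
R_n\le2\tau^2w(T)+O(\log n).
$$
Let $n\to\infty$ and then $\tau\downarrow1$. With \eqref{low}, this proves
Theorem \ref{T1}.

\subsection{Penalized form}

For $p<\infty$ and $\mu>0$, put
$$
\Lambda_T=\log E\exp\sup_\varphi\big[\ell(\varphi)-\mu\|\varphi^{(\beta)}\|_p^p\big],
$$
where $\varphi(0)=\dots=\varphi^{(k)}(0)=0$. When $T$ is a multiple of $\delta>0$,
let $\varphi^\delta$ be the step function equal to $\varphi(i\delta)$ on
$((i-1)\delta,i\delta]$. Define $\Lambda^\delta_T$ in the same way, with
$\ell(\varphi^\delta)$ in place of $\ell(\varphi)$.

\begin{lemma}\label{pen}
As $T\to\infty$,
$$
\Lambda_T/T\to\lambda^*:=\max_{\rho\ge0}\Big(\frac{\kappa_{k,p}}2\rho^{2/N}-\mu\rho^p\Big).
$$
If $k=0$ and $1<p<\infty$, the upper and lower limits of $\Lambda_T^\delta/T$ as
$T\to\infty$ both tend to $\lambda^*$ as $\delta\to0$.
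\end{lemma}

\begin{proof}
The lower bound follows from \eqref{scale} and
$\Lambda_T\ge\log W(\rho\K_T)-\mu\rho^pT$.

For the upper bound take $\kappa'>\kappa_{k,p}$ and $0<\mu'<\mu$. Then
$w(S)\le\kappa'S/2+C$ for all $S>0$. The shell
$j-1\le\|\varphi^{(\beta)}\|_p^p\le j$ lies in $\rho_j\K_T$, where $\rho_j^p=j/T$.
Hence
$$
e^{\Lambda_T}\le\sum_{j\ge1}W(\rho_j\K_T)e^{-\mu(j-1)}
\le e^{C+\mu}\exp\Big(T\max_\rho\big(\tfrac{\kappa'}2\rho^{2/N}-\mu'\rho^p\big)\Big)
\sum_{j\ge1}e^{-(\mu-\mu')j}.
$$
Let $T\to\infty$, and then $\kappa'\to\kappa_{k,p}$, $\mu'\to\mu$.

For the second claim, note that for $0<\eta<1$ the map
$(x,y)\mapsto\sqrt{1-\eta}\,x+\sqrt\eta\,y$ is an orthogonal projection followed by
an isometry. So (W1) gives
\begin{equation}\label{sum}
W(A+A')\le W(A/\sqrt{1-\eta})\,W(A'/\sqrt\eta).
\end{equation}
Take $A'=\{\varphi^\delta-\varphi:\varphi\in\rho\K_T\}$, a symmetric set. We have
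$$
\int(\varphi^\delta-\varphi)\,dB=\int\varphi'(s)\big(B_s-B_{\delta\lfloor s/\delta\rfloor}\big)\,ds .
$$
As $p>1$, H\"older's inequality and (W4) give
$\log W(A'/\sqrt\eta)\le C\rho T\sqrt{\delta/\eta}$. Choose $\eta=\sqrt\delta$ and
put $\K_T^\delta=\{\varphi^\delta:\varphi\in\K_T\}$. By \eqref{sum},
$$
\log W(\rho\K_T^\delta)\le\log W\big(\rho\K_T/\sqrt{1-\eta}\big)+C\rho T\delta^{1/4},
$$
and the same holds with $\K_T$ and $\K_T^\delta$ interchanged. Insert these
inequalities in the two bounds above. The extra term $C\rho\delta^{1/4}$ does not
affect the limit of the maximum as $\delta\to0$, because $p>1$.
\end{proof}

\section{Efficiency of the Kalman filter}

In this section we prove Theorem \ref{T3}. We use the identity
$\int_0^\infty\log(1+\omega^{-\alpha})\,d\omega=\pi/\sin(\pi/\alpha)$, $\alpha>1$.

\subsection{Regret of the Kalman tracker}

The argument is that of Vovk \cite{V1} and of Azoury and Warmuth \cite{AW}. Let
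$\Theta$ be the covariance matrix of $(z_1,\dots,z_n)$ in \eqref{model}. Factoring
the Gaussian density of $X$ into conditional densities gives
$\prod(1+s_i)=\det(I+\Theta)$ and, for every $X\in\R^n$,
$$
\sum_i\frac{(X_i-\widehat z_i)^2}{1+s_i}=X^*(I+\Theta)^{-1}X
=\min_z\big[\|X-z\|^2+z^*\Theta^{-1}z\big].
$$
By convexity of the square, for $|X_i|\le1$,
$$
(X_i-\hf_i)^2\le\frac{(X_i-\widehat z_i)^2+s_iX_i^2}{1+s_i}
\le\frac{(X_i-\widehat z_i)^2}{1+s_i}+\log(1+s_i).
$$
So the regret against $z_i=f(t_i)$ is at most $z^*\Theta^{-1}z+\log\det(I+\Theta)$.

Let $p=2$. As in Section \ref{upper}, we may take $f\in\F$. Then the values
$n^j\nabla^jz_1$, $j\le k$, are bounded. The number $n^\beta\nabla^\beta z_i$ is an
average of $f^{(\beta)}$ against a B-spline, and these splines form a partition of
unity. So Jensen's inequality gives
$\sum(\nabla^\beta z_i)^2\le L^2n^{1-2\beta}$, and
$$
z^*\Theta^{-1}z\le L^2\gamma^{-2}n^{1/N}+O(1).
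$$

The matrix $\Theta^{-1}$ differs by a matrix of rank at most $2\beta$ from the
circulant with eigenvalues $\gamma_n^{-2}(2\sin(\pi j/n))^{2\beta}$, $0\le j<n$.
The trace of $\Theta$ is polynomially bounded in $n$. By interlacing of
eigenvalues and dominated convergence,
\begin{align*}
\log\det(I+\Theta)&\le\frac n\pi\int_0^\pi
\log\Big(1+\frac{\gamma_n^2}{(2\sin(\omega/2))^{2\beta}}\Big)d\omega+O(\log n)\\
&=\Big(\frac{2\beta\gamma^{1/\beta}}{c_\beta}+o(1)\Big)n^{1/N}.
\end{align*}
The regret divided by $n^{1/N}$ is thus asymptotically at most
$2\beta\gamma^{1/\beta}/c_\beta+L^2/\gamma^2$. At the stated $\gamma$ this equals
$Nc_\beta^{-2\beta/N}L^{2/N}$.

\subsection{Optimality for $p=2$}

Let $\mathcal J$ be $\beta$-fold integration from zero in $L_2[0,T]$. Let $\Pi$ be
its periodic version, which annihilates constants and multiplies
$e^{i\omega_jt}$ by $(i\omega_j)^{-\beta}$, where $\omega_j=2\pi j/T$, $j\neq0$.
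The range of $\Pi-\mathcal J$ consists of polynomials of degree at most $\beta$.

Take $\mu=1/2$, and let $\nu_j$ be the squared singular values of $\mathcal J$. In
the singular bases, the supremum defining $\Lambda_T$ equals
$\sum_j\nu_jZ_j^2/(2+2\nu_j)$ with independent standard normal $Z_j$. Hence
$\Lambda_T=\frac12\sum_j\log(1+\nu_j)$. Interlacing with the singular values of
$\Pi$ gives
$$
\lambda^*\ge\frac1{2\pi}\int_0^\infty\log(1+\omega^{-2\beta})\,d\omega=\frac\beta{c_\beta}.
$$
By Lemma \ref{pen}, $\lambda^*=\beta(\kappa_{k,2}/N)^{N/(2\beta)}$. Thus
$\kappa_{k,2}\ge Nc_\beta^{-2\beta/N}$, and the Kalman tracker shows equality.

\subsection{The class $\Sigma_\infty(\beta,L)$}\label{sec-holder}

For $p=\infty$, the set $\K_T$ has the form in \eqref{zonoid} with
$v(s)=(\,\cdot-T+s)_+^k/k!$. The Gram kernel of this curve is $\Gamma$, which is
homogeneous of degree $2\beta-1$. Therefore
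$$
\int_0^\infty\lambda e^{-\lambda T}W(\K_T)\,dT
=1+\sum_{m\ge1}(2/\pi)^{m/2}\lambda^{-mN/2}I_m .
$$
The left side is finite for $\lambda>\kappa_{k,\infty}/2$ and infinite for
$0<\lambda<\kappa_{k,\infty}/2$. This gives the equality in \eqref{holder}.

For $k=0$ the determinant equals $s_1(s_2-s_1)\cdots(s_m-s_{m-1})$, as in
\cite{KZ}. Hence $I_m=(\sqrt\pi/2)^m$ and $\kappa_{0,\infty}=2^{2/3}$.

To prove the inequality in \eqref{holder}, note that for $|u|\le1$ the polynomial
$\Pi u-\mathcal Ju$ has norm at most $2T^{N/2}$. So $\{\Pi u:|u|\le1\}$ lies in the
sum of $\K_T$ and $\beta+1$ segments of length $O(T^{N/2})$. By (W3), its Wills
functional is at most $T^{C}W(\K_T)$ for large $T$. Project this set onto the first
$J$ frequencies. In a suitable orthonormal basis we obtain the set in
\eqref{zonoid} with
$$
v(t)=\sqrt{2/T}\,\big(\omega_j^{-\beta}\cos\omega_jt,\ \omega_j^{-\beta}\sin\omega_jt\big)_{j\le J}.
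$$

We use two classical facts. For $S\subset\{1,\dots,J\}$, let $\det_S$ be the minor
formed by the coordinate pairs with indices in $S$. Wirtinger's inequality
\cite[1.8.2]{Fe} states that
$$
\vol(v_1,\dots,v_{2m})\ge\sum_{|S|=m}{\det}_S(v_1,\dots,v_{2m}).
$$
De Bruijn's formula \cite{dB} states that the integral of $\det(e_a(s_b))$ over
$s_1<\dots<s_{2m}$ is the Pfaffian of the matrix
$\iint\sgn(t-s)e_a(s)e_b(t)\,ds\,dt$.

For the coordinates of $v$, this matrix is block diagonal. The upper entry of its
$j$-th block is $(2/T)\,\omega_j^{-2\beta}\,(T/\omega_j)=2\omega_j^{-N}$. Keep only
the even terms of \eqref{zonoid} and let $J\to\infty$. We obtain
$$
T^{C}W(\K_T)\ge\prod_{j\ge1}\Big(1+\frac4\pi\omega_j^{-N}\Big).
$$
Consequently
$$
\kappa_{k,\infty}\ge\frac1\pi\int_0^\infty\log\Big(1+\frac4\pi\omega^{-N}\Big)d\omega
=\frac{(4/\pi)^{1/N}}{\sin(\pi/N)}.
$$

Since $N\sin(\pi/N)\le\pi$ and $c_\beta\le\pi$, it follows that
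$$
1\ge\frac{\kappa_{k,\infty}}{\kappa_{k,2}}\ge\frac{c_\beta}\pi\Big(\frac4{\pi^2}\Big)^{1/N}.
$$
The right side increases to $1$ with $k$ and exceeds $0.83$ at $k=2$. For $k=1$
the ratio is at least $1.7855/2.1764>0.82$. For $k=0$ it equals $2^{4/3}/3>0.83$.
Theorem \ref{T3} is proved.

\section{Explicit solution for $k=0$}

\subsection{The potential}

Let $g:\R\to\R$ be concave with $g(\pm\infty)=-\infty$, and let $\chi\ge0$ be even.
Put
$$
\Psi_\chi(g)=\int_\R e^{g(x)}\chi(g'(x))\,dx .
$$
This functional has three properties.

First, $e^g|g'|$ is an exact derivative on each side of the maximum, so
\begin{equation}\label{P1}
\int_\R e^g|g'|\,dx=2e^{\max g}.
\end{equation}
If $g+\delta x^2/2$ is concave, then also $\int e^g\le\sqrt{2\pi/\delta}\,e^{\max g}$.
For such $g$, and for $C^{-1}|s|\le\chi(s)\le C(1+|s|)$, we get
\begin{equation}\label{P1b}
\Psi_\chi(g)\asymp e^{\max g},
\end{equation}
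with constants depending only on $C$ and $\delta$.

Second, $Q_\mu$ replaces the tails of $g$ on which $|g'|>\mu$ by rays of slope
$\pm\mu$, and leaves the rest unchanged. If a tail starts at $b$, the integral of
$e^g|g'|$ over it equals $e^{g(b)}$ both before and after the replacement. Hence
\begin{equation}\label{P2}
\Psi_\chi(Q_\mu g)=\Psi_{\widetilde\chi}(g),\qquad
\widetilde\chi(s)=\begin{cases}\chi(s),&|s|\le\mu,\\ |s|\chi(\mu)/\mu,&|s|>\mu.\end{cases}
\end{equation}

Third, put $P_\delta\chi(s)=E\chi(s+\sqrt\delta Z)$. A Gaussian change of measure
for each fixed $x$ gives
\begin{equation}\label{P3}
E\,\Psi_\chi\big(g+x\sqrt\delta Z-\delta x^2/2\big)=\Psi_{P_\delta\chi}(g).
\end{equation}

The number $x_0$ enters through \eqref{P2}. The function $\cosh s/s$ decreases on
$(0,x_0]$ and increases on $[x_0,\infty)$, and its minimum is $\sinh x_0$.

\subsection{Regret of tracker \eqref{alg}}

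We need the mixability of the square loss \cite{V1}. We include a proof, because
our experts are unbounded.

\begin{lemma}\label{mix}
Let $\pi$ be a finite nonzero measure on $\R$. Put
$D(y)=\int e^{-(y-z)^2/2}\pi(dz)$ and $\hf=\frac12\log(D(1)/D(-1))$. Then
$D(y)\le\pi(\R)e^{-(y-\hf)^2/2}$ for $|y|\le1$.
\end{lemma}

\begin{proof}
Let $\pi(\R)=1$ and $A(y)=\int e^{yz-z^2/2}\pi(dz)$. The function
$h(t)=\sqrt t\exp(\frac18\log^2t)$ is convex, because
$t^2h''=\frac1{16}h\log^2t$. So $(s,t)\mapsto t\,h(s/t)$ is convex. It equals $1$
at every point $(e^{z-z^2/2},e^{-z-z^2/2})$. By Jensen's inequality it is at most
$1$ at $(A(1),A(-1))$. This says that $\log A(y)\le\hf y-\hf^2/2$ for $y=\pm1$.
Convexity of $\log A$ extends the inequality to $|y|\le1$.
\end{proof}

Let $\chi(s)=\cosh as$ and $\Psi_i=\Psi_\chi(g_i)$. We have
$$
e^{-(y-x)^2/2\pm a(y-x)}=e^{a^2/2}e^{-(y-x\mp a)^2/2}.
$$
So $D_i$ has the form in Lemma \ref{mix}, with a measure of total mass
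$e^{a^2/2}\Psi_i$. Also $D_i(y)=\Psi_\chi(g_i-\frac12(y-\cdot)^2)$. For $\mu=x_0/a$
we have $\widetilde\chi\le\chi$ in \eqref{P2}. Therefore
\begin{equation}\label{step}
\Psi_{i+1}\le D_i(X_i)\le e^{a^2/2}e^{-(X_i-\hf_i)^2/2}\,\Psi_i .
\end{equation}
At the start, $\Psi_1=\sqrt{2\pi}\,e^{a^2/2}$. At the end, \eqref{P1} and
$\chi(s)\ge a|s|\sinh x_0$ give
$\Psi_{n+1}\ge2a\sinh x_0\,e^{\max g_{n+1}}$. By construction, for every $f\in\R^n$,
$$
\max g_{n+1}\ge-\frac12f_1^2-\frac12\sum_i(X_i-f_i)^2-\frac{x_0}aV(f).
$$
Truncating $f$ to $[-1,1]$ increases neither its loss nor $V(f)$, so we may assume
$|f_i|\le1$. Multiply the inequalities \eqref{step} and use
$2\sinh x_0>\sqrt{2\pi}$. This proves \eqref{fixeda}.

Now put $n_1=n+1$ and run \eqref{alg} with $a_j=j/\sqrt{n_1}$ for
$1\le j\le J=\lceil2\sqrt{n_1}\,\rceil$. At each step give tracker $j$ the weight
$\exp(-\frac12\times\text{its past loss})$, and combine the predictions by
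Lemma \ref{mix}. Telescoping the total weight shows that the aggregate loses at
most $2\log J\le\log n_1+3$ more than each of the $J$ trackers.

The function $\phi(a)=n_1a^2+2x_0V(f)/a$ has infimum
$3x_0^{2/3}n_1^{1/3}V(f)^{2/3}$, at the point $a_*=(x_0V(f)/n_1)^{1/3}$. Here
$a_*<2$, since $V(f)\le2n$. Beyond $a_*$ we have $\phi''\le6n_1$. Choose
$a_j\in[a_*,a_*+n_1^{-1/2}]$. Then $\phi(a_j)\le\inf\phi+3$ and
$2\log(1/a_j)\le\log n_1$. This proves \eqref{adapt}.

The vectors $(f(t_i))$ with $f\in\Sigma_1(1,L)$ are exactly those with $V(f)\le L$.
Hence $\kappa_{0,1}\le3x_0^{2/3}$.

\subsection{Optimality for $p=1$}\label{opt1}

Fix $0<\mu<x_0$ and $\delta>0$. Put $g_0(x)=-\mu|x|$ and
\begin{equation}\label{dp}
h_i(x)=g_{i-1}(x)+x\big(B_{i\delta}-B_{(i-1)\delta}\big)-\frac{\delta x^2}2,\qquad
g_i=Q_\mu h_i .
\end{equation}
Let $T=M\delta$. Then $\max h_M$ is the maximum of $\ell$ minus $\mu$ times the
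variation, over step functions on the grid, with the initial jump from zero
counted. Such a function is an $L_2$-limit of absolutely continuous functions
starting at zero with the same variation. Thus $e^{\Lambda_T}\ge Ee^{\max h_M}$.

Take $\chi=\cosh$. Now $\widetilde\chi\ge\chi$ on $[-x_0,x_0]$. So for $|s|\le\mu$,
$$
P_\delta\widetilde\chi(s)\ge\theta_\delta\cosh s,\qquad
\theta_\delta=E\big[\cosh(\sqrt\delta Z);\ \sqrt\delta|Z|\le x_0-\mu\big]
=1+\frac\delta2+o(\delta).
$$
Since $|g_i'|\le\mu$, formulas \eqref{P2} and \eqref{P3} give
$$
E\Psi_{\widetilde\chi}(h_M)=E\Psi_\chi(g_M)\ge\theta_\delta^M\,\Psi_\chi(g_0).
$$
By \eqref{P1b}, $\lambda^*\ge\delta^{-1}\log\theta_\delta$. Letting $\delta\to0$, we
get $\lambda^*\ge1/2$.

On the other hand, Lemma \ref{pen} gives $\lambda^*=\kappa_{0,1}^3/(54\mu^2)$.
Letting $\mu\uparrow x_0$, we obtain $\kappa_{0,1}^3\ge27x_0^2$. Hence
$\kappa_{0,1}=3x_0^{2/3}$. The last assertion of Theorem \ref{T4} now follows from
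\eqref{adapt} and from \eqref{low} with $L=L_n$.

\subsection{The case $1<p<\infty$}

We first examine \eqref{ode}. The substitution $r=sy$ turns it into
$y''=2(s^{-2}+\lambda+\Phi)y$. The coefficient is at least $2\lambda$. So this
equation has a positive solution on $(0,\infty)$ which decays exponentially at
infinity together with its derivative. For the corresponding $r$, integration of
$(r'/s^2)'=2(\lambda+\Phi)r/s^2$ gives
\begin{equation}\label{int}
-r'(s)=2s^2\int_s^\infty\frac{(\lambda+\Phi(t))\,r(t)}{t^2}\,dt .
\end{equation}
Thus $r$ decreases, and $-r'(s)\le Cs\,r(s)$ for $s\le1$. So $r(0+)$ is finite. We
normalize it to $1$, and then $1-r(s)=O(s^2)$.

The maximum principle shows that the solution of \eqref{ode} is unique, and that
$0\le r_\lambda-r_{\lambda'}\le(\lambda'-\lambda)/\lambda$ for $\lambda'>\lambda$.
Hence the left side of \eqref{root} is positive, continuous and nonincreasing in
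$\lambda$. The right side is continuous and increases strictly from $0$ to
$\infty$. So \eqref{root} has exactly one root. Fix $\lambda=\lambda_p$ and put
$$
\chi(s)=1+|s|\int_0^{|s|}\frac{1-r(t)}{t^2}\,dt,\qquad
\zeta(s)=|s|\int_0^{|s|}\frac{\Phi(t)r(t)}{t^2}\,dt .
$$
Then $\chi(s)\asymp1+|s|$ and $\zeta$ is Lipschitz. For $s>0$ we have
$(\chi/s)'=-r/s^2$ and $\chi''=-r'/s$. By \eqref{int}, $\chi$ is twice
differentiable on $\R$ and $\chi''$ is uniformly continuous. Equations \eqref{int}
and \eqref{root} give, for $s>0$,
\begin{equation}\label{eigen}
\frac12\chi''+\zeta=\lambda s\int_s^\infty\frac{r}{t^2}\,dt
+s\int_0^\infty\frac{\Phi r}{t^2}\,dt=\lambda\chi .
\end{equation}

Take $\mu=1/p$ in Lemma \ref{pen}. In \eqref{dp} replace $g_0$ and $Q_\mu$ by
$$
g_0(x)=-\delta^{1-p}|x|^p/p,\qquad Qh(x)=\sup_z\big[h(z)+g_0(x-z)\big].
$$
Linear interpolation minimizes the penalty, so
$\Lambda^\delta_T=\log Ee^{\max h_M}$ for $T=M\delta$. The derivatives of all
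$g_i$ and $h_i$ are decreasing homeomorphisms of $\R$.

Let $h$ be one of the $h_i$. For $s>0$ put
$$
\mathcal E(s)=\int_{|h'|>s}e^h|h'|\,dx .
$$
This is the sum of the values of $e^h$ at the two points where $|h'|=s$, and
$\Psi_\chi(h)=-\int_0^\infty(\chi(s)/s)\,d\mathcal E(s)$. The value of $Qh$ at its
point of slope $\pm s$ is the value of $h$ at its point of that slope, minus
$\delta\Phi(s)$. So $Q$ multiplies $\mathcal E$ by $e^{-\delta\Phi}$. We integrate
by parts; there is no boundary term at zero since $\Phi(s)=o(s)$. Fubini's theorem
then gives
$$
\Psi_\chi(Qh)-\Psi_\chi(h)=\int_0^\infty\mathcal E(s)\big(1-e^{-\delta\Phi(s)}\big)
\frac{r(s)}{s^2}\,ds=\Psi_{\zeta_\delta}(h),
$$
where
$$
\zeta_\delta(s)=|s|\int_0^{|s|}\big(1-e^{-\delta\Phi(t)}\big)\frac{r(t)}{t^2}\,dt
=\delta\zeta(s)+o(\delta)|s|
$$
uniformly in $s$, by dominated convergence. By \eqref{eigen}, again uniformly
in $s$,
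$$
P_\delta(\chi+\zeta_\delta)=\chi+\delta\Big(\frac12\chi''+\zeta\Big)+o(\delta)(1+|s|)
=\big(1+\lambda\delta+o(\delta)\big)\chi .
$$
Together with \eqref{P3}, this gives
$$
E\Psi_{\chi+\zeta_\delta}(h_M)=E\Psi_\chi(g_M)
=\big(1+\lambda\delta+o(\delta)\big)^M\Psi_\chi(g_0),
$$
where $o(\delta)$ is uniform in $M$. Apply \eqref{P1b}, let $M\to\infty$ and then
$\delta\to0$. Lemma \ref{pen} yields
$$
\lambda_p=\max_{\rho\ge0}\Big(\frac{\kappa_{0,p}}2\rho^{2/3}-\frac{\rho^p}p\Big)
=\frac{3p-2}{2p}\Big(\frac{\kappa_{0,p}}3\Big)^{\frac{3p}{3p-2}}.
$$
With Sections \ref{sec-holder} and \ref{opt1}, this proves Theorem \ref{T2}.

\section{Concluding remark}

For arbitrary bounded observations, the best constant in on-line tracking is the
growth rate of one Gaussian functional, and for $k=0$ it can be computed for every
$L_p$ class. In this setting the white noise model for $f^{(\beta)}$ costs
asymptotically nothing when $p=2$ and at most $22\%$ when $p=\infty$.

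Several questions remain. For $k\ge1$ we have only the limit formula and the bounds
of Theorem \ref{T3} for $\kappa_{k,\infty}$, not a closed form. Efficient trackers
attaining the constant are given for $p=2$ and for $k=0$, $p=1$; in the other cases
our optimal tracker is the backward induction \eqref{back}. The exact constant for
the mean square risk on $\Sigma_\infty(\beta,L)$ under independent noise is not
determined here.

\end{document}
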